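\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Binom}{Binom}
\DeclareMathOperator{\Bern}{Bern}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Why two is better than one: a short proof that splitting a binary rating scale helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that collects binary ratings can put different questions to different users. Shan, Sun and Wang show that splitting any rating scale into a lenient one and a strict one improves the resulting ranking of items. We give a short, self-contained proof of this theorem, including its strictness assertion. The proof rests on two elementary facts: symmetric noise makes a comparison less accurate, and additional ratings have diminishing returns. We also derive their optimal non-adaptive and adaptive designs from a single lemma. In the adaptive case this removes their monotonicity assumption on the weight function, which answers a question they left open.
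\end{abstract}

\section{Introduction}\label{s:intro}

How often an item is rated positively depends on what its users are asked. A lenient question separates poor items from average ones, and a strict question separates average items from excellent ones. Garg and Johari \cite{GJ} model a question as a \emph{rating scale}, which converts quality into the probability of a positive answer, and they optimize a scale shared by all users.

Shan, Sun and Wang \cite{SSW} show that sharing is wasteful: any scale can be split in two so that every pair of items is ranked at least as accurately as before. The split keeps the mean of each item's score and lowers its variance. Means and variances do not determine ranking accuracy, however, and the proof in \cite{SSW} is a hybrid argument with a substantial case analysis. This leads us to ask:

\begin{quote}
\emph{Is there a direct reason why splitting a scale improves the ranking?}
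\end{quote}

\paragraph{Overview of results.}
\begin{itemize}
\item Our main contribution is a proof of the splitting theorem \cite[Theorem 3]{SSW} that treats all the ratings at once. After we remove symmetric noise from the unsplit ratings, the theorem reduces to Jensen's inequality for some pairs of items and to the AM--GM inequality for the others (Section~\ref{s:splitting}).
\item A separate short argument shows that no design built from $M$ scales beats the best $M$ thresholds, however the answers are aggregated. Taking $M=k$ gives the optimal design for $k$ ratings \cite[Theorem 4]{SSW} (Section~\ref{s:multiple}).
\item Taking $M=2^k-1$ gives the optimal adaptive design \cite[Theorem 6]{SSW}, now for every weight function (Section~\ref{s:adaptive}).
\end{itemize}

\section{Related work}

\paragraph{The original proof.}
The only earlier proof of the splitting theorem that we know is \cite[Section A.3]{SSW}. It exchanges two ratings at a time. It checks an invariant $\P[X=t]\ge r^t\,\P[X=-t]$, $t\ge1$, in three regimes, passes the invariant to sums, and computes the effect of an exchange at five values of the remaining score difference. We share its reduction to one pair of items and its division into cases at $1/2$, but need no hybrids, invariant or exchange computations.

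This also avoids a gap. The passage to sums \cite[Lemma 9]{SSW} applies the invariant at negative $t$, and the lemma fails in the generality stated. Indeed, let $X_1=1$ and let $X_2\in\{2,-2\}$ have odds $r^2:1$. Both satisfy the invariant, but their sum takes the value $-1$ and never the value $1$. This example concerns only the general lemma; the splitting theorem is correct.

\paragraph{Competing binomials.}
Addona, Wagon and Wilf \cite{AWW} study the probability that one binomial exceeds another as the number of trials grows. Our increment formula \eqref{eq:increment} can be obtained by antisymmetrizing their Theorem 1, and the decay of tie probabilities that we use also follows from the integral formula for Legendre polynomials in their Section 5. Li and Vysotsky \cite{LV} prove concavity results for coins of equal bias by conditioning on the last toss, as we do. We therefore claim no novelty for Lemma~\ref{lem:concave}, although we prove it directly. Our contribution is the comparison that deduces the splitting theorem from it.

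\paragraph{Symmetric noise and coupling.}
Writing a rating difference as a bias plus symmetric noise appears in \cite[Lemma 7]{SSW}, where it bounds the value of a single scale. It is a form of the standard coupling bound for product measures. Lemma~\ref{lem:noise} refines that bound into a monotonicity statement, by a pivotal-vote calculation similar in spirit to the swing voter's curse \cite{FP}. Lemma~\ref{lem:thresholds} combines the same decomposition with the coupling by uniform variables that \cite{SSW} use for their Theorem 4. None of our proofs invokes a result from the works cited here.

\section{Problem formulation}\label{s:model}

We work in the model of \cite{SSW}. Each item has a quality $\theta\in[0,1]$ and receives $k\ge1$ binary ratings.

\paragraph{Rating scales.}
A scale is a nondecreasing map $\beta:[0,1]\to[0,1]$, and a rating on this scale has law $\Bern(\beta(\theta))$. Given the qualities, all ratings are independent. An item's score $n_k(\theta)$ is the sum of its $k$ ratings, which may be on different scales. A \emph{0-1 step function} is a scale of the form $\one[\theta\ge\tau]$.

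\paragraph{Platform objective.}
Given an integrable weight function $w\ge0$, the objective is
\[
W_k:=2\int_{\theta_1<\theta_2}w(\theta_1,\theta_2)\,
\E\big[\sgn\big(n_k(\theta_2)-n_k(\theta_1)\big)\big]\,d\theta_1\,d\theta_2,
\]
where $\sgn(0)=0$. The choice $w\equiv1$ is Kendall's $\tau$ function. Since $W_k$ ignores null sets, we identify scales that agree almost everywhere.

\section{Local result: splitting a scale}\label{s:splitting}

\begin{theorem}[{\cite[Theorem 3]{SSW}}]\label{thm:splitting}
Let $k=2m$, let $w$ be any weight function, and let $\beta$ be any scale. Put
\[
\beta^+:=\min\{2\beta,1\},\qquad \beta^-:=\max\{2\beta-1,0\}.
\]
Collecting $m$ ratings on $\beta^+$ and $m$ on $\beta^-$ gives an objective $W_k$ at least as large as collecting $2m$ ratings on $\beta$. If $w>0$ almost everywhere and $\beta$ is neither a constant nor a 0-1 step function, the objective is strictly larger.
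\end{theorem}

The complete proof is in Appendix~\ref{a:splitting}. To see the idea, take two items at which $\beta$ has values $p<q<1/2$. The scale $\beta^-$ gives both of them only negative ratings, so the split design compares them in exactly $m$ rounds on $\beta^+$.

Now imagine a third design with $2m$ rounds. In each round a single fair coin, \emph{shared by the two items}, decides whether both are rated on $\beta^+$ or both on $\beta^-$. A round of this design gives the better item the same expected lead $q-p$ as a round on $\beta$, but the worse item wins it with probability $p(1-2q)$ in place of $p(1-q)$. So the third design is the unsplit one with some symmetric noise removed, and it does at least as well. It is also the split design with the number $m$ of useful rounds replaced by a random number of mean $m$. Since rounds have diminishing returns, the split design does better still.

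The case $1/2<p<q$ is the mirror image. If $p\le1/2\le q$, the split design never reverses the two items, and we need only compute the probability of a tie.

\section{Global result: the optimal multiple scales}\label{s:multiple}

For thresholds $\tau\in[0,1]^M$, let
\[
V(\tau):=2\int_{\theta_1<\theta_2}w(\theta_1,\theta_2)\,
\one[\theta_1\le\tau_v\le\theta_2\text{ for some }v]\,d\theta_1\,d\theta_2
\]
be the weight of the pairs they separate. By dominated convergence $V$ is continuous, so it has a maximum, which we call $V_M$.

\begin{theorem}[{\cite[Theorem 4]{SSW}}]\label{thm:multiple}
For every weight function, the largest objective of $k$ scales with one rating each is $V_k$. It is attained by 0-1 step functions whose thresholds maximize $V$. If $w>0$ almost everywhere, these thresholds are distinct points of $(0,1)$. For $w\equiv1$ they are $i/(k+1)$, $1\le i\le k$, and $V_k=1-1/(k+1)$.
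\end{theorem}

The proof, in Appendix~\ref{a:multiple}, views each scale as a step function with a random threshold. The accuracy on a pair of items is at most the probability that one of these thresholds falls between them.

\section{Adaptive rating scales for every weight function}\label{s:adaptive}

\paragraph{Adaptive model.}
An adaptive design places a scale at each internal node of a complete binary tree of depth $k$. An item starts at the root, is rated on the scale at its current node, and moves to the child named by that rating. Its score in the definition of $W_k$ is the rank of its final leaf in a total order chosen by the platform.

\begin{theorem}\label{thm:adaptive}
For every weight function, the largest objective of an adaptive design is $V_{2^k-1}$. It is attained by a binary search among $2^k$ ordered intervals, using 0-1 step functions and the lexicographic order on leaves. For $w\equiv1$ the intervals have equal length and the objective is $1-2^{-k}$.
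\end{theorem}

This is proved in \cite[Theorem 6]{SSW} for $w$ nonincreasing in $\theta_1$ and nondecreasing in $\theta_2$, and the general case is posed in \cite[Remark 12]{SSW}. That proof counts the outcomes of the tree. Ours, in Appendix~\ref{a:adaptive}, counts its scales, and so needs no such assumption.

\section{Conclusion and discussion}

For two items served by the same half of a split scale, the gain has two sources. Specialization removes noise that favors neither item, and a fixed number of useful ratings is worth more than a random number with the same mean.

\paragraph{Limitations.}
Like \cite[Theorem 3]{SSW}, Theorem~\ref{thm:splitting} starts from a design in which all ratings use one scale. We do not treat the splitting of one scale while others are also in use, which is discussed informally in \cite[Section 4]{SSW}.

\paragraph{Open questions.}
Our optimal designs use exact step functions. It would be useful to know the optimal designs when the slopes of the scales are bounded.

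\begin{thebibliography}{9}
\bibitem{AWW} V. Addona, S. Wagon and H. Wilf. How to lose as little as possible. \emph{Ars Mathematica Contemporanea} 4:29--62, 2011. arXiv:1002.1763.
\bibitem{FP} T. J. Feddersen and W. Pesendorfer. The swing voter's curse. \emph{American Economic Review} 86(3):408--424, 1996.
\bibitem{GJ} N. Garg and R. Johari. Designing optimal binary rating systems. In \emph{AISTATS}, 2019. arXiv:1806.06908.
\bibitem{LV} W. V. Li and V. V. Vysotsky. Probabilities of competing binomial random variables. arXiv:1010.4063, 2010.
\bibitem{SSW} L. Shan, A. Sun and J. Wang. Two is better than one: optimizing binary rating scales for online platforms. arXiv:2611.23626, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:splitting}}\label{a:splitting}

For $0<\delta\le1$ and $0\le c\le(1-\delta)/2$, let $S_n$ be a sum of $n$ independent steps, each equal to $+1$ with probability $c+\delta$, to $-1$ with probability $c$, and to $0$ otherwise. Put $F_n(\delta,c):=\E[\sgn S_n]$. For $p<q$, the difference $\Bern(q)-\Bern(p)$ of independent ratings is such a step, so the accuracy of $n$ ratings on one scale is
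\[
K_n(p,q):=\E\big[\sgn\big(\Binom(n,q)-\Binom(n,p)\big)\big]=F_n\big(q-p,\;p(1-q)\big).
\]
A path ending at $1$ has exactly one more up-step than down-steps. Negating all its steps shows that
\begin{equation}\label{eq:reflect}
(c+\delta)\,\P[S_n=-1]=c\,\P[S_n=1].
\end{equation}

\begin{lemma}[Symmetric noise hurts]\label{lem:noise}
For $n\ge2$, $F_n(\delta,c)$ is strictly decreasing in $c$.
\end{lemma}

\begin{proof}
$F_n$ is a polynomial in $c$. The product rule over the $n$ steps gives
\[
\frac{\partial F_n}{\partial c}
=n\,\E\big[\sgn(S_{n-1}+1)+\sgn(S_{n-1}-1)-2\sgn S_{n-1}\big]
=n\big(\P[S_{n-1}=-1]-\P[S_{n-1}=1]\big).
\]
For $0<c<(1-\delta)/2$ we have $\P[S_{n-1}=1]>0$, so this is negative by \eqref{eq:reflect}.
\end{proof}

\begin{lemma}[Diminishing returns]\label{lem:concave}
For $0\le p<q<1$, the sequence $(K_n(p,q))_{n\ge0}$ is strictly concave.
\end{lemma}

\begin{proof}
Take $\delta=q-p$ and $c=p(1-q)$. The sign of the walk rises by one at an up-step from $-1$ or $0$, falls by one at a down-step from $0$ or $1$, and otherwise stays the same. By \eqref{eq:reflect},
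\begin{equation}\label{eq:increment}
K_{n+1}-K_n=(c+\delta)\,\P[S_n\in\{-1,0\}]-c\,\P[S_n\in\{0,1\}]=\delta\,\P[S_n=0].
\end{equation}
It remains to see that ties become rarer. Put $u=\sqrt{(1-p)(1-q)}>0$ and $v=\sqrt{pq}$, so that $u+v<1$ by AM--GM. Writing $\|\cdot\|$ for the Euclidean norm of the coefficients of a polynomial in $x$, we have
\[
\P[S_n=0]=\sum_{j=0}^n\binom nj^2u^{2(n-j)}v^{2j}=\|(u+vx)^n\|^2.
\]
This is strictly decreasing in $n$, because $\|(u+vx)f\|\le(u+v)\|f\|<\|f\|$ for every polynomial $f\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:splitting}]
Fix $\theta_1<\theta_2$, let $p:=\beta(\theta_1)\le q:=\beta(\theta_2)$, and let $\widetilde K(p,q)$ be the expected sign of the score difference under the split design. If $p=q$, then $\widetilde K$ and $K_{2m}$ are both $0$. If $(p,q)=(0,1)$, both are $1$. We show that in all other cases
\begin{equation}\label{eq:pair}
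K_{2m}(p,q)<\widetilde K(p,q).
\end{equation}
Write $\delta=q-p\in(0,1)$ and $c=p(1-q)$.

\medskip\noindent\textbf{Case 1: $p<q<\frac12$ or $\frac12<p<q$.}
Exchanging positive with negative ratings, and the two items with each other, shows that $K_{2m}$ and $\widetilde K$ are both invariant under $(p,q)\mapsto(1-q,1-p)$. So assume $q<1/2$. Then $\beta^-$ vanishes at both items, and $\widetilde K(p,q)=K_m(2p,2q)$.

Consider a step that is $\Bern(2q)-\Bern(2p)$ if a fair coin shows heads and $0$ otherwise. It has mean $\delta$, and it equals $-1$ with probability $p(1-2q)\le c$. Among $2m$ such steps, the number $N\sim\Binom(2m,\frac12)$ of heads is nonconstant and has mean $m$. Hence
\[
K_{2m}(p,q)\;\le\;F_{2m}\big(\delta,\,p(1-2q)\big)\;=\;\E\big[K_N(2p,2q)\big]\;<\;K_m(2p,2q).
\]
The three steps use, in order, Lemma~\ref{lem:noise}, conditioning on $N$, and Jensen's inequality with Lemma~\ref{lem:concave}.

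\medskip\noindent\textbf{Case 2: $p\le\frac12\le q$.}
The split scores are $\Binom(m,2p)\le m$ and $m+\Binom(m,2q-1)\ge m$. They are never reversed, and they tie with probability $(2p)^m(2-2q)^m=(4c)^m$. By Lemma~\ref{lem:noise} and the AM--GM bound $(1-\delta)^2=(p+(1-q))^2\ge4c$,
\[
K_{2m}(p,q)\;\le\;F_{2m}(\delta,0)\;=\;1-(1-\delta)^{2m}\;\le\;1-(4c)^m\;=\;\widetilde K(p,q).
\]
The first inequality is strict if $c>0$, and the second is strict if $c=0$.

\medskip
This proves \eqref{eq:pair}, and integrating against $w$ shows that $W_k$ does not decrease.

\emph{Strictness.} Let $\theta,\theta'$ be independent and uniform on $[0,1]$. If $\beta$ is not a 0-1 step function, then $0<\beta(\theta)<1$ with positive probability. If $\beta$ is also not constant, then for every value of $\theta$ we have $\beta(\theta')\ne\beta(\theta)$ with positive probability. So \eqref{eq:pair} applies to a set of pairs of positive measure, and $W_k$ strictly increases when $w>0$ almost everywhere.
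\end{proof}

\subsection{Proof of Theorem~\ref{thm:multiple}}\label{a:multiple}

\begin{lemma}[Random thresholds]\label{lem:thresholds}
Suppose each item receives one independent rating on each of the scales $\beta_1,\dots,\beta_M$, and its score is an arbitrary function $s:\{0,1\}^M\to\mathbb R$ of these ratings. Then the objective is at most $V_M$.
\end{lemma}

\begin{proof}
Fix $\theta_1<\theta_2$, let $X,Y\in\{0,1\}^M$ be their ratings, and put $\delta_v:=\beta_v(\theta_2)-\beta_v(\theta_1)\ge0$. The law of $(X_v,Y_v)$ puts exactly $\delta_v$ more mass on $(0,1)$ than on $(1,0)$. Removing this excess leaves a measure of mass $1-\delta_v$ that is invariant under swapping the coordinates. The product of these measures is dominated by the law of $(X,Y)$, and by symmetry $\sgn(s(Y)-s(X))$ integrates to zero against it. Bounding the sign by $1$ on the remaining mass gives
\begin{equation}\label{eq:product}
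\E\big[\sgn(s(Y)-s(X))\big]\le1-\prod_{v=1}^M(1-\delta_v).
\end{equation}
Let $U_1,\dots,U_M$ be independent and uniform on $[0,1]$, and set $\tau_v:=\inf\{\theta:\beta_v(\theta)\ge U_v\}$, with $\inf\emptyset:=1$. These thresholds do not depend on the pair $\theta_1,\theta_2$. The right side of \eqref{eq:product} is the probability that $\beta_v(\theta_1)<U_v\le\beta_v(\theta_2)$ for some $v$, and for such a $v$ monotonicity gives $\theta_1\le\tau_v\le\theta_2$. Integrating against $2w$ bounds the objective by $\E[V(\tau)]\le V_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiple}]
Lemma~\ref{lem:thresholds}, with $M=k$ and $s$ the sum, gives $W_k\le V_k$. Step functions with thresholds $\tau$ produce the nondecreasing score $L(\theta):=\#\{v:\tau_v\le\theta\}$, whose objective is $V(\tau)$. So the bound is attained.

Suppose $w>0$ almost everywhere. A threshold that is repeated, or equal to $0$ or $1$, can be moved to an unused point of $(0,1)$, and this strictly increases $V$. So a maximizer has no such threshold.

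For $w\equiv1$, let $x_0,\dots,x_k$ be the lengths of the intervals cut out by the thresholds. Then $V(\tau)=1-\sum_jx_j^2\le1-1/(k+1)$ by Cauchy--Schwarz, with equality exactly when all the lengths agree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{a:adaptive}

For each item, draw in advance an independent rating at each of the $2^k-1$ internal nodes, and let the item follow these ratings down the tree. No node is visited twice, so the leaf reached has the correct law. Its rank is a function of the $2^k-1$ ratings, and Lemma~\ref{lem:thresholds} gives $W_k\le V_{2^k-1}$.

Conversely, let $\tau_1\le\dots\le\tau_{2^k-1}$ maximize $V$, and let $L(\theta):=\#\{v:\tau_v\le\theta\}$. After the answers $r_1,\dots,r_{j-1}$, use the step function with threshold $\tau_v$, where
\[
v=\sum_{i<j}r_i2^{k-i}+2^{k-j}.
\]
The answer is positive exactly when $L(\theta)\ge v$. By induction, $r_1,\dots,r_k$ are the binary digits of $L(\theta)$, most significant first. The lexicographic order therefore ranks items by $L$ and attains $V_{2^k-1}$. The assertion for $w\equiv1$ follows from Theorem~\ref{thm:multiple} with $2^k-1$ in place of $k$. \qed

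\end{document}
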